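# Finite-Precision Belief Feedback for Infinite Horizon Partially Observable Decision Processes: Ratio Tests Suffice for Visible Rewards, and Linear Tests Can Fail for Hidden Ones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chattopadhyay and Ray proposed to supervise a partially observed plant by a linear filter followed by finitely many linear tests, evaluated in finite precision. We study when a controller of this form can be near-optimal for the long-run average reward. Call the reward *visible* if it is observed, or can be estimated without bias from the outputs. For every finite POMDP with visible reward and every $\varepsilon>0$, we prove that some deterministic, time-invariant feedback is $\varepsilon$-optimal from every initial belief, although it only compares ratios of belief entries with finitely many thresholds and tests entries for zero. It remains $\varepsilon$-optimal when the exactly computed belief is read with sufficiently small, arbitrary relative errors. No ergodicity is assumed. The result is an existence theorem and gives no bound on the number of tests. For hidden rewards the conclusion is false: in an explicit plant of positive value, arbitrarily small relative reading errors reduce the reward of every feedback based on finitely many linear tests to zero. Two further examples rule out absolute errors and errors that accumulate in the filter.

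**Keywords:** POMDP; Partial Observation; Average Reward; Language Measure; Finite Precision

## 1. Introduction & Motivation

A controller that cannot see the state of its plant is usually built in two stages. A filter maintains the conditional distribution of the state, called the *belief*, and a fixed rule turns the belief into an action. To be implemented, the rule must have a finite description and must tolerate an imprecise input. This paper asks whether these requirements are compatible with near-optimal operation over an infinite horizon.

### 1.1. Belief Feedback in Markov Decision Processes

For a discounted partially observable Markov decision process (POMDP) the answer is classical. The value function can be approximated by a maximum of finitely many linear functions, and small errors in comparing them cause a small loss [17].

Without discounting, a small risk taken repeatedly becomes a certain loss. A tiny belief entry may be a leftover doubt about the initial state, which can be sacrificed once at little cost. It may also be a risk that the plant creates afresh in every cycle, which must never be accepted. A rule that sees only the belief does not remember where the entry came from.

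### 1.2. Known Results on the Infinite Horizon Problem

Optimal belief feedback is known to exist under reachability, positivity or contraction conditions [15], [10], [7]. Under a contraction condition, quantized feedback is also near-optimal [7]. These conditions force the optimal average to be independent of the initial belief, which excludes irreversible losses. Threshold policies have been obtained for restart models [2].

For arbitrary finite POMDPs, Rosenberg, Solan and Vieille [16] proved that the long-run value exists. Venel and Ziliotto [18] showed that deterministic history-dependent policies approach it pathwise. Chatterjee, Saona and Ziliotto [5] showed that finite memory suffices. Their controllers need not be functions of the belief, and the preprint of [5] records the existence of near-optimal belief feedback as unknown (Remark 3.2). No algorithm approximates the value in general [12], although algorithms exist for special classes [1], [8].

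### 1.3. Linear Tests in Finite Precision

Chattopadhyay and Ray [6] model the plant as a probabilistic finite state automaton (PFSA) with unobservable transitions. Their supervisor propagates an "entangled state", which plays the role of the belief, and disables an event when a linear function of that state is negative. They seek one such rule that serves all initial states and all small discount rates, and that survives finite precision. We take this goal from [6], but use none of its optimality claims.

Table 1 summarizes our results. Throughout, the plant is finite and the supervisor is told when each step occurs.

**Table 1. Near-optimal belief feedback for the long-run average**

| Reward | Errors | Result |
|---|---|---|
| Visible | Relative, in reading the belief | Finitely many ratio tests always suffice (Theorem 4.1) |
| Hidden | Relative, in reading the belief | All linear-test feedbacks can fail (Theorem 5.1) |
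| Visible | Absolute, in reading the belief | All feedbacks can fail (Proposition 5.1) |
| Visible | Relative, accumulating in the filter | There may be no deterministic feedback serving all initial beliefs (Proposition 5.2) |

The positive result covers observed rewards, and also all state-based rewards when the sensor has full rank. For these plants it answers the question recorded in [5], with a feedback of finite description.

The proof rests on a dichotomy. Under optimal stationary operation, each state either has an output law dominated by that of the belief, or loses weight exponentially. If the reward is visible, dominated states earn the optimal reward and can be protected at no cost. We then let the controller trade reward against the logarithm of the unprotected weight. The reward cannot exceed the value, so this weight must shrink. It cannot shrink faster than exponentially without vanishing, so the reward must be close to the value.

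Section 2 fixes the model. Section 3 proves the dichotomy, and Section 4 constructs the feedback. Section 5 gives the three negative results. Section 6 concludes.

## 2. Preliminary Concepts & Related Work

### 2.1. The Plant Model

**Definition 2.1 (Plant).** A plant consists of finite sets $Q,A,O$ of states, actions and outputs, a characteristic $\chi:Q\times A\to\mathbb R$, and nonnegative $Q\times Q$ matrices $\Gamma^{ao}$ such that $\sum_o\Gamma^{ao}$ is stochastic for each $a$. In state $q$, action $a$ earns $\chi(q,a)$. It produces output $o$ and next state $q'$ with probability $\Gamma^{ao}(q,q')$. A *policy* chooses actions, possibly at random, from the past actions and outputs.

**Notation 2.1.** For a nonnegative row vector $x$ put $x(U)=\sum_{q\in U}x_q$ and $|x|=x(Q)$. The complement of $U$ in $Q$ is $\bar U$. The set of beliefs supported in $U$ is $\Delta(U)$, and $\Delta=\Delta(Q)$. The unit vectors are $e_q$.

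For a word $w=a_0o_0\cdots a_{t-1}o_{t-1}$, let $\Gamma^w$ be the product of the corresponding matrices. Put $x^w=x\Gamma^w/|x\Gamma^w|$ when $x\Gamma^w\neq0$. The belief evolves by $b_{t+1}=b_t^{a_to_t}$. Finally,
$$P_af(b)=\sum_o|b\Gamma^{ao}|\,f(b^{ao}),$$
where terms of probability zero are omitted. If $f$ is continuous on $\Delta$, so is $P_af$.

**Remark 2.1.** A partially observed PFSA defines a plant. An action is a set of disabled events, and a disabled transition becomes a self-loop. The output is the generated event, or a blank if that event is unobservable. The blank reveals the passage of time, which is not assumed in [6].

**Definition 2.2 (Visible reward).** The reward is *visible* if there are real functions $R$ on $A\times O$ and $f$ on $Q$ such that
$$\chi(q,a)=\sum_{o,q'}\Gamma^{ao}(q,q')\big[R(a,o)+f(q)-f(q')\big]\qquad\text{for all }q,a.$$

This holds with $f=0$ if the reward is part of the output. It holds with $f=\chi$ if $\chi$ depends only on the state and is reported on entry. It also holds with $f=\chi$, for any state-based $\chi$, if the output is drawn from a law $B(q',\cdot)$ and the rows of $B$ are linearly independent. In that case one solves $BR=\chi$.

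### 2.2. Infinite Horizon Performance

For a policy and an initial belief define
$$\nu_\theta=\theta\sum_{t\ge0}(1-\theta)^t\,\mathbf E\chi(q_t,a_t),\qquad J=\mathbf E\Big[\liminf_{N\to\infty}\frac1N\sum_{t<N}\chi(q_t,a_t)\Big].$$
The first quantity corresponds to the renormalized language measure of [6]. Fatou's lemma and Abel summation give $J\le\liminf_{\theta\to0}\nu_\theta$. Let $v_\theta(b)$ be the supremum of $\nu_\theta$, and let $v_N(b)$ be the optimal expected average over $N$ steps.

**Proposition 2.1 ([16]).** *The functions $v_\theta$ as $\theta\to0$, and $v_N$ as $N\to\infty$, converge pointwise to the same function $v$.*

These functions are suprema of uniformly bounded linear functions. Hence they are uniformly Lipschitz, and the convergence is uniform. The discounted Bellman inequality gives $P_av\le v$. Every policy has $J\le v$.

If the reward is visible, then
$$\chi(q_t,a_t)-R(a_t,o_t)-f(q_t)+f(q_{t+1})$$
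is a bounded martingale difference. Replacing $\chi(q_t,a_t)$ by $R_t=R(a_t,o_t)$ therefore changes neither $J$ nor $v$. **From here through Section 4 the reward is $R_t$, rescaled to lie in $[0,1]$.** Put $r(b,a)=\sum_o|b\Gamma^{ao}|R(a,o)$.

**Lemma 2.1.** *For every $\varepsilon'>0$ there is a continuous $u\ge0$ on $\Delta$ such that*
$$r(b,a)+P_au(b)-u(b)\le v(b)+\varepsilon'\qquad\text{for all }b,a.$$

*Proof.* Choose $\theta$ with $\|v_\theta-v\|_\infty\le\varepsilon'$, and put $u=v_\theta/\theta$. The inequality $v_\theta\ge\theta r+(1-\theta)P_av_\theta$ bounds the left side by $P_av_\theta\le v+\varepsilon'$. ∎

### 2.3. Feedback and Reading Errors

**Definition 2.3 (Feedback).** A *feedback* is a time-invariant rule that assigns a distribution on $A$ to each nonzero vector $x\ge0$. It is a *linear-test feedback* if it depends only on the signs of finitely many linear forms in $x$. It is a *ratio feedback* if it is deterministic and uses only finitely many tests of the forms
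$$x_i=0\qquad\text{and}\qquad x_i\ge \ell\,x_j\quad(\ell>0\text{ rational}).$$

Linear-test feedbacks include the rule of [6], policies that maximize over finitely many $\alpha$-vectors, and policies on a polyhedral grid.

**Definition 2.4 (Reading rule).** A *$\lambda$-reading rule* presents to the feedback a vector $\tilde b_t$ such that
$$e^{-\lambda}b_t\le\tilde b_t\le e^{\lambda}b_t\qquad\text{entrywise}.$$
The vector $\tilde b_t$ may depend arbitrarily on the past actions and outputs.

Rounding to a fixed number of mantissa bits, with an unbounded exponent, is such a rule. The filter itself remains exact.

## 3. Terminal Sets and Their Decision Trees

### 3.1. Optimal Regimes

A Borel kernel $\pi(a\mid x)$ makes the belief a Markov chain $(x_t)$. Write $\mathbf P_x$ for its law from $x$, and $w_t$ for the word generated in the first $t$ steps.

**Definition 3.1 (Regime).** A *regime of level $c$* is a kernel $\pi$ with an ergodic invariant probability $\mu$ such that $v=c$ holds $\mu$-almost everywhere and the stationary mean reward is $c$.

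The next lemma is a form of the invariant measure argument of [18].

**Lemma 3.1.** *Let $\psi$ be continuous on $\Delta$, and suppose that $\int\psi\,d\mu\ge c$ for every regime $(\pi,\mu)$, where $c$ is its level. Then from every initial belief $b$, the supremum of $\mathbf E\psi(b_t)$ over policies and times $t$ is at least $v(b)$.*

*Proof.* For each $N$ take an optimal $N$-step policy from $b$, and average the laws of $(b_t,a_t)$ over $t<N$. A subsequence of these averages converges weakly to a measure $\mu(dx)\pi(a\mid x)$.

For continuous $f$, the integral of $P_af-f$ against the $N$th average is $O(1/N)$. Thus $\mu$ is invariant under $\pi$. Its mean reward is $v(b)$. Also $\int v\,d\mu\le v(b)$, because $v(b_t)$ is a supermartingale.

Decompose $\mu$ into ergodic components. In each component $v(x_t)$ is a stationary supermartingale, so $v$ is almost everywhere a constant $c$. The mean reward of the component is at most the integral of $v_N$ for every $N$, and hence at most $c$. Averaging over components forces equality in almost all of them.

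Almost every component is therefore a regime, and the mean level is $v(b)$. So $\int\psi\,d\mu\ge v(b)$, and weak convergence completes the proof. ∎

### 3.2. Dominated States

Fix a regime. Call a word *proposed at $x$* if, for each of its prefixes $w\,ao$, we have $x\Gamma^w\ne0$ and $\pi(a\mid x^w)>0$. A proposed word $w$ is *possible* if also $x\Gamma^w\neq0$.

**Definition 3.2.** The set $K(x)$ of *dominated states* consists of those $q$ for which there is $C<\infty$ with
$$|e_q\Gamma^w|\le C\,|x\Gamma^w|\qquad\text{for all words $w$ proposed at }x.$$

This set contains the support of $x$ and depends measurably on $x$. For possible $w$,
$$q\in K(x)\ \text{ and }\ \Gamma^w(q,q')>0\quad\Longrightarrow\quad q'\in K(x^w).\tag{1}$$
Indeed, if $w'$ is proposed at $x^w$, then
$$\Gamma^w(q,q')\,|e_{q'}\Gamma^{w'}|\le|e_q\Gamma^{ww'}|\le C\,|x\Gamma^w|\,|x^w\Gamma^{w'}|.$$

Let $\mathbf 1$ be the all-ones row vector, and define
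$$L_t=\frac{(\mathbf 1\Gamma^{w_t})\big(\overline{K(x_t)}\big)}{|x_0\Gamma^{w_t}|}.$$

**Lemma 3.2 (Exponential decay).** *There is $h>0$ such that, almost surely under the stationary law, $L_t\le e^{-2ht}$ for all large $t$.*

The first part of the proof is related to merging of opinions [3]. The second follows a standard argument for random matrix products [4].

*Proof.* Let $y_t$ be the vector $\mathbf 1\Gamma^{w_t}/|x_0\Gamma^{w_t}|$ with its entries in $K(x_t)$ deleted, so that $L_t=|y_t|$. If the next $j$ steps generate $w$, then by (1) the vector $y_{t+j}$ is obtained from $y_t\Gamma^w/|x_t\Gamma^w|$ by deleting the entries in $K(x_{t+j})$. Consequently $(L_t)$ is a nonnegative supermartingale with mean at most $|Q|$. It converges almost surely.

For $y\in\Delta(\overline{K(x)})$ put
$$D(x,y)=\sum_{j\ge1}2^{-j}\,\mathbf E_x\min\left\{1,\ \left|\frac{(y\Gamma^{w_j})(\overline{K(x_j)})}{|x\Gamma^{w_j}|}-1\right|\right\}.$$
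We claim that $D(x,y)>0$. Otherwise $|y\Gamma^w|\ge|x\Gamma^w|$ for all possible words, and hence for all proposed words. Summing over the last output and inducting on the length gives equality for all proposed words. The support of $y$ would then lie in $K(x)$, a contradiction.

Since $D$ is continuous in $y$, the function $d(x)=\min_yD(x,y)$ is measurable and positive. Put $d(x)=1$ if $K(x)=Q$. Taking $y=y_t/L_t$ when $L_t>0$ gives
$$\mathbf E\big[d(x_t)\min\{1,L_t\}\big]\le\sum_{j\ge1}2^{-j}\,\mathbf E\min\{1,|L_{t+j}-L_t|\}\longrightarrow0.$$
The positive variable $d(x_t)$ has the same law for every $t$. Hence $L_t\to0$ in probability. Since $\ln L_t\le\ln\min\{1,L_t\}+L_t$, it follows that $\mathbf E\ln L_t\to-\infty$.

The recursion for $y_t$ also gives $L_{t+j}\le L_tL'_j$, where $L'_j$ is $L_j$ evaluated on the trajectory shifted by $t$. By Kingman's subadditive ergodic theorem [11], almost surely
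$$\frac1t\ln L_t\longrightarrow\inf_{j\ge1}\frac1j\mathbf E\ln L_j\in[-\infty,0).\qquad ∎$$

By Birkhoff's theorem, the average of $R_t$ tends almost surely to the level $c$. We can therefore choose, for each regime, a set $\Omega$ of full $\mu$-measure with the following properties:

- $v=c$ on $\Omega$.
- For $x\in\Omega$, the convergence of the average and the conclusion of Lemma 3.2 hold $\mathbf P_x$-almost surely.
- If $x\in\Omega$ and $w$ is possible at $x$, then $x^w\in\Omega$.

The last property can be imposed because, by invariance, the points from which a null set is reached with positive probability form a null set.

**Definition 3.3 (Terminal set).** A set $U\subseteq Q$ is *terminal of level $c$* if $U=K(x)$ for some $x$ in the set $\Omega$ of a regime of level $c$.

**Lemma 3.3.** *A terminal set has only one level. In particular, there are finitely many levels.*

*Proof.* Suppose that $U=K(x)=K(x')$ in regimes of levels $c$ and $c'$. Start the plant from $x'$, but choose actions as the first regime would from $x$. Since $x'$ is supported in $K(x)$, the law of the actions and outputs is at most a constant times $\mathbf P_x$. The reward is a function of these data, so its average tends to $c$ almost surely. Thus $c'=v(x')\ge c$, and the argument is symmetric. ∎

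### 3.3. Finite Decision Trees

Fix $\varepsilon\in(0,1)$. Let $p$ be the minimum of $1/2$ and all positive entries of the matrices $\Gamma^{ao}$. Put
$$\kappa=\frac{\varepsilon}{\ln(1/p)}.$$
For each terminal set choose one regime and one point $x$ that produce it. Choose $h\in(0,1/\kappa]$ valid in Lemma 3.2 for these finitely many regimes. For a level $c$ write $c^+=c+\kappa h$.

A *tree* is a finite deterministic decision tree. Each inner node $m$ has an action $a_m$ and a child $mo$ for every output $o$. Each node also carries a set $U_m\subseteq Q$ of protected states. Put $g_m(b)=b(\bar U_m)$.

When a tree is run from a belief, let $m_t$ be the current node and $\tau$ the time at which a leaf is reached.

**Lemma 3.4.** *For every terminal set $U$ of level $c$ there is a tree whose root is an inner node carrying $U$, and which has the following properties.*

1. *If $q\in U_m$ and $\Gamma^{a_mo}(q,q')>0$, then $q'\in U_{mo}$.*
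2. *Every leaf carries either the empty set or a terminal set of level $c$.*
3. *For $b\in\Delta(U)$, we have $\mathbf E_b\sum_{t<\tau}(R_t-c+\varepsilon)\ge0$.*
4. *For every sufficiently small $\delta>0$, with $s=\kappa\delta$, there are $\eta,\rho_0\in(0,1)$ such that $b(\bar U)\le\eta$ implies*
$$\mathbf E_b\Big[e^{\delta\sum_{t<\tau}(c^+-R_t)}\,g_{m_\tau}(b_\tau)^s\Big]\le(1-\rho_0)\,b(\bar U)^s.\tag{2}$$

*Proof.* Write $U=K(x)$ with the chosen regime and point. On possible words of length $N$ define
$$\xi=\sum_{t<N}(c^+-R_t)+\kappa\ln\max\{L_N,e^{-2hN}\}.$$
Under $\mathbf P_x$ we have $\xi/N\to-\kappa h$ in $L^1$. This follows from the convergence of the average reward and from
$$0\le\frac1N\ln\max\{L_N,e^{-2hN}\}+2h\le2h\,\mathbb 1\{L_N>e^{-2hN}\}+\frac{L_N}N.$$
Thus the nonnegative variable
$$X_N=\Big|\frac\xi N+\kappa h\Big|+\Big|\frac1N\sum_{t<N}R_t-c\Big|$$
has mean tending to zero.

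The first $N$ steps of the regime are a mixture of deterministic trees that use only proposed words. Choose one for which the mean of $X_N$ from $x$ is no larger than under the mixture. By Definition 3.2, the mean from each $q\in U$ is at most a constant times as large, and the constant does not depend on $N$. Fix $N$ so large that
$$\mathbf E_{e_q}\xi<0,\qquad\mathbf E_{e_q}\sum_{t<N}(R_t-c+\varepsilon)\ge0\qquad(q\in U).\tag{3}$$

Give the node reached by a possible word $w$ the set $K(x^w)$. An output that is impossible from $x$ leads immediately to a leaf carrying $\varnothing$. Such an output is also impossible from each dominated state. Together with (1), this proves properties 1 and 2. Property 3 follows from (3).

For a leaf $w$, let $W(w)$ be the exponential factor in (2), and put
$$S(b)=\sum_{w\text{ leaf}}W(w)\,|b\Gamma^w|^{1-s}\,\big[(\mathbf 1\Gamma^w)(\bar U_w)\big]^s.$$
Property 1 gives $(b\Gamma^w)(\bar U_w)\le b(\bar U)\,(\mathbf 1\Gamma^w)(\bar U_w)$. So the left side of (2) is at most $b(\bar U)^sS(b)$.

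Take $\delta$ small enough that $s<1$. For $b\in\Delta(U)$ only possible words contribute, and their probabilities $|x\Gamma^w|$ sum to one. Hölder's inequality gives
$$S(b)\le\sum_we^{\delta\xi(w)}|b\Gamma^w|^{1-s}|x\Gamma^w|^s\le\Big(\mathbf E_b\,e^{\delta\xi/(1-s)}\Big)^{1-s}.$$
The variable $\xi$ takes finitely many values. By (3), for all sufficiently small $\delta$ the right side is less than one throughout $\Delta(U)$. Continuity of $S$ and compactness now provide $\eta$ and $\rho_0$. ∎

**Remark 3.1.** Restarting finite pieces of an optimal regime according to supports is an idea of [5]. Here the protected set is enlarged from the support to $K(x)$, which is what makes the contraction (2) possible.

## 4. Near-Optimal Control under Finite Precision

### 4.1. A Potential for Each Level

Choose $u$ by Lemma 2.1 with $\varepsilon'=\kappa h/4$. In one-step expectations, $R$ denotes the next reward and $b'$ the next belief.

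If $v(b)\le c+\kappa h/4$, then under any action the uniformly bounded variable $R-c^++u(b')-u(b)$ has mean at most $-\kappa h/2$. Hence, for sufficiently small $\delta$,
$$\mathbf E\,e^{\delta(R-c^++u(b'))}\le e^{\delta u(b)}\qquad\text{whenever }v(b)\le c+\kappa h/4.\tag{4}$$

Fix one tree for each terminal set. Fix $\delta$ so that (4) holds, $s=\kappa\delta<1$, and Lemma 3.4 applies to all these trees. Take common constants $\eta,\rho_0$ and a common bound $N$ on their depths. Put
$$\Lambda=\frac{Ne^{2\delta N}}{\rho_0},\qquad C=(N+\Lambda)e^{2\delta N}.$$

In a tree of level $c$, define $Z_m=\Lambda g_m^s$ at the leaves. At inner nodes define
$$Z_m(b)=g_m(b)^s+\sum_o|b\Gamma^{a_mo}|\,e^{\delta(c^+-R(a_m,o))}Z_{mo}(b^{a_mo}).\tag{5}$$
The exponential weighting is that of risk-sensitive control [9].

Expanding (5) expresses $Z_m(b)$ as a finite positive combination of terms
$$|b\Gamma^w|^{1-s}\big[(b\Gamma^w)(\bar U_{mw})\big]^s.\tag{6}$$
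Thus $Z_m$ is continuous. By property 1 of Lemma 3.4, the second factor in (6) depends only on the entries of $b$ outside $U_m$.

The same property makes $g_{m_t}(b_t)$ a supermartingale. Jensen's inequality and (2) then give
$$g_m^s\le Z_m\le Cg_m^s,\qquad Z_m(b)\le\Lambda g_m(b)^s\ \text{ if $m$ is a root and }g_m(b)\le\eta.\tag{7}$$

For a positive level $c$, let $\mathcal M_c$ be the set of inner nodes of all trees of that level. Define
$$Z^c=\min\Big\{\Lambda\eta^s,\ \min_{m\in\mathcal M_c}Z_m\Big\},\qquad Y^c=2\left(\frac{Z^ce^{\delta u}}{\Lambda\eta^s}\right)^{1/2}.$$
Both functions are continuous. We also count $0$ as a level, with $Y^0=0$.

A second potential is needed when no weight is unprotected. Let $H_m(b)$ be the expected sum of $R_t-c+\varepsilon$ when the tree is run from node $m$ and belief $b$ to a leaf. It is linear in $b$. When $Z^c(b)=0$, put
$$H^c(b)=\max\{H_m(b):m\in\mathcal M_c,\ g_m(b)=0\}.$$

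**Definition 4.1.** For $c>0$, a node $m\in\mathcal M_c$ is *good at $b$* if
$$Z_m(b)\le(1+1/C)\min_{m'\in\mathcal M_c}Z_{m'}(b)$$
and, in case $Z^c(b)=0$, also $H_m(b)\ge H^c(b)-\varepsilon$. The action of a good node is *$c$-good*. Every action is $0$-good.

A $c$-good action exists at every belief.

**Lemma 4.1.** *Put $\rho=1-(1-C^{-2})^{1/2}$. Suppose that $c>0$ and $Y^c(b)<2$, and that a $c$-good action is used at $b$. Then:*

1. $\mathbf E\big[e^{\delta(c^+-R)}Z^c(b')\big]\le(1-C^{-2})Z^c(b)$.
2. *If $v(b)\le c+\kappa h/4$, then $\mathbf EY^c(b')\le(1-\rho)Y^c(b)$.*
3. *If $Z^c(b)=0$, then $Z^c(b')=0$ almost surely, and $\mathbf E[R+H^c(b')]\ge H^c(b)+c-2\varepsilon$.*

*Proof.* We first check that $Z^c\le Z_m$ also at every leaf of a tree of level $c$. If $g_m(b)>\eta$, this follows from the cap $\Lambda\eta^s$. Otherwise $U_m$ is nonempty and hence terminal, and (7) applies to the root of its tree.

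Let $m$ be the good node. By (5) and (7), the expectation in part 1 is at most
$$Z_m(b)-g_m(b)^s\le(1-1/C)Z_m(b).$$
Since $Y^c(b)<2$ and $u\ge0$, the cap is inactive at $b$. So $Z_m(b)\le(1+1/C)Z^c(b)$, which proves part 1.

For part 2 write
$$Z^c(b')e^{\delta u(b')}=\big[e^{\delta(c^+-R)}Z^c(b')\big]\big[e^{\delta(R-c^++u(b'))}\big].$$
Take square roots, and apply the Cauchy–Schwarz inequality, part 1 and (4).

In part 3 we have $g_m(b)=0$, so $g_{mo}(b')=0$ and $Z^c(b')=0$. If $mo$ is an inner node, then $H^c(b')\ge H_{mo}(b')$ by definition. If it is a leaf, then $H_{mo}=0$, and the same inequality follows from property 3 of Lemma 3.4. Hence
$$\mathbf E[R-c+\varepsilon+H^c(b')]\ge H_m(b)\ge H^c(b)-\varepsilon.\qquad ∎$$

### 4.2. Choosing a Level

The controller must first steer the plant toward a suitable level. We treat this as an optimal stopping problem. A small charge for time prevents endless postponement, much as discounting does in the theory of stationary gambling strategies [14].

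Put $\psi=\max_c(c-Y^c)$. This function is continuous and takes values in $[0,1]$. If $x$ belongs to the set $\Omega$ of a regime of level $c$, then $x$ is supported in the terminal set $K(x)$, so $Y^c(x)=0$. Thus $\psi$ satisfies the hypothesis of Lemma 3.1.

For $\zeta>0$ define
$$\Phi(b)=\sup\mathbf E_b\big[\psi(b_\sigma)-\zeta\sigma\big],$$
where the supremum is over policies and bounded stopping times $\sigma$. Then
$$\Phi=\max\Big\{\psi,\ \max_aP_a\Phi-\zeta\Big\}.\tag{8}$$
Only rules with $\zeta\mathbf E\sigma\le1$ matter, and truncating such a rule at time $T$ costs at most $1/(\zeta T)$. Hence $\Phi$ is a uniform limit of continuous finite-horizon values, and is continuous.

As $\zeta$ decreases to zero, $\Phi$ increases to a limit that is at least $v$, by Lemma 3.1. By compactness of $\Delta$ we can fix $\zeta$ so that
$$\Phi\ge v-\min\{\varepsilon,\kappa h/4\},\qquad\zeta<\rho\,d_0/4.\tag{9}$$
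Here $d_0$ is the least distance between distinct levels, or $1$ if there is only one level.

Call $b$ *resting* if $\max_aP_a\Phi(b)<\Phi(b)+\zeta$.

**Lemma 4.2.** *At a resting belief $b$ there is a unique level $c(b)$ such that*
$$c(b)-d_0/4<\Phi(b)\le c(b).$$
*Moreover $Y^{c(b)}(b)\le1$, and every $c(b)$-good action satisfies $P_a\Phi(b)\ge\Phi(b)$.*

*Proof.* By (8), $\Phi(b)=c-Y^c(b)$ for some level $c$. Hence $Y^c(b)\le1$, and (9) gives $v(b)\le c+\kappa h/4$. For a $c$-good action, Lemma 4.1 gives
$$P_a\Phi(b)\ge c-(1-\rho)Y^c(b)=\Phi(b)+\rho Y^c(b).$$
This also holds trivially when $c=0$. Since $b$ is resting, $Y^c(b)<\zeta/\rho<d_0/4$. Uniqueness follows from the definition of $d_0$. ∎

**Definition 4.2.** An action is *improving* at $b$ if $P_a\Phi(b)\ge\Phi(b)+\zeta/4$. It is *acceptable* if it is improving, or if $b$ is resting and the action is $c(b)$-good.

**Proposition 4.1.** *Every policy that uses only acceptable actions has $J\ge v(b_0)-3\varepsilon$.*

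*Proof.* The process $\Phi(b_t)$ is a submartingale in $[0,1]$, and it gains at least $\zeta/4$ in mean at each improving step. Almost surely it converges, and there are only finitely many improving steps. By Lemma 4.2, $c(b_t)$ is eventually a constant $c_\infty$, and
$$\mathbf Ec_\infty\ge\Phi(b_0)\ge v(b_0)-\varepsilon.$$

It remains to show that the lower limit of the average reward is almost surely at least $c_\infty-2\varepsilon$. This is trivial for $c_\infty=0$. Fix a positive level $c$ and a time $t_0$. Let $\sigma$ be the first time $t\ge t_0$ at which either the step is improving, or $b_t$ is resting with $c(b_t)\ne c$. There are countably many pairs $(c,t_0)$, so it suffices to work on the event $\{\sigma=\infty\}$.

By Lemma 4.1, the process
$$e^{\delta\sum_{t_0\le j<t}(c^+-R_j)}\,Z^c(b_t),$$
stopped at $\sigma$, is a nonnegative supermartingale. It is therefore almost surely bounded.

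**Case 1: $Z^c(b_t)>0$ for all $t\ge t_0$.** Let $\beta_0$ be the least positive entry of $b_0$. Every positive entry of $b_t$ is at least $\beta_0p^t$. By (7),
$$Z^c(b_t)\ge\min\{\Lambda\eta^s,(\beta_0p^t)^s\}.$$
Taking logarithms in the bounded supermartingale gives
$$\liminf_{t\to\infty}\frac1t\sum_{j<t}R_j\ge c^+-\kappa\ln(1/p)\ge c-\varepsilon.$$

**Case 2: $Z^c(b_{t_1})=0$ for some $t_1\ge t_0$.** By part 3 of Lemma 4.1, $Z^c$ remains zero until $\sigma$. During this period the bounded variables
$$R_t-c+2\varepsilon+H^c(b_{t+1})-H^c(b_t)$$
have nonnegative conditional means. The strong law for bounded martingale differences shows that the lower limit of the average is at least $c-2\varepsilon$. ∎

### 4.3. Implementation by Ratio Tests

For $i,j$ in the support of $x$, put $\varphi_{ij}(x)=x_i/(x_i+x_j)$. Call two vectors *$\alpha$-alike* if they have the same support and their numbers $\varphi_{ij}$ differ by at most $\alpha$.

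These numbers determine all conditional distributions of $x$, as in the conditional probability systems of [13]. Indeed, for $i\in S\subseteq\operatorname{supp}x$,
$$\frac{x_i}{x(S)}=\Big(\sum_{j\in S}\big(\varphi_{ij}^{-1}-1\big)\Big)^{-1}.\tag{10}$$
The term $j=i$ equals one. The right side therefore extends continuously to the closed unit cube of the other variables, with value zero when one of them vanishes. So conditional distributions depend *uniformly* continuously on the $\varphi_{ij}$, however small $x(S)$ may be.

**Lemma 4.3.** *There is $\alpha>0$ such that, for every belief $\hat b$, some action is acceptable at all beliefs that are $\alpha$-alike to $\hat b$.*

*Proof.* Each requirement on $\alpha$ below is independent of $\hat b$. By (10), the functions $\Phi$, $P_a\Phi$ and $H_m$ vary uniformly little between alike beliefs.

If $P_a\Phi(\hat b)\ge\Phi(\hat b)+\zeta/2$ for some $a$, then for small $\alpha$ this action is improving at every alike belief. Otherwise, for small $\alpha$, all alike beliefs are resting and have the same level $c$. If $c=0$, choose any action.

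Suppose that $c>0$ and $Z^c(\hat b)=0$. Alike beliefs have the same support, and so the same nodes with $g_m=0$. Among these nodes choose one that maximizes $H_m(\hat b)$. For small $\alpha$ it is good at every alike belief.

Finally suppose that $Z^c(\hat b)>0$. Choose $m\in\mathcal M_c$ minimizing $Z_m(\hat b)$. For another node $m'\in\mathcal M_c$, put $S=\bar U_m\cup\bar U_{m'}$. By (6), both $Z_m(b)/b(S)^s$ and $Z_{m'}(b)/b(S)^s$ are continuous functions of the pair
$$\big(b,\ b\text{ conditioned on }S\big)\in\Delta\times\Delta(S).$$
Their sum is at least one, by (7) and the subadditivity of $z\mapsto z^s$.

By (10), the quotient $Z_m/(Z_m+Z_{m'})$ is therefore uniformly continuous in the $\varphi_{ij}$. It is at most $1/2$ at $\hat b$. For small $\alpha$ it follows that $Z_m\le(1+1/C)Z_{m'}$ at all alike beliefs. There are finitely many pairs of nodes, so one $\alpha$ serves for all of them. ∎

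Choose an integer $M\ge2/\alpha$, and put $\lambda=\alpha/2$.

**Algorithm 4.1: Finite-precision feedback**

*Table.* Use the tests $x_i=0$ and $x_i\ge\frac{k}{M-k}x_j$, for $i\neq j$ and $1\le k<M$. For each realizable pattern of answers, choose one belief with that pattern. Store the action that Lemma 4.3 provides for it.

*Online step.*

1. Read the current belief and evaluate the tests on the reading.
2. Apply the stored action $a$ and observe the output $o$.
3. Update the belief to $b^{ao}$.

**Theorem 4.1 (Ratio tests suffice).** *Let a finite plant have visible reward, and let $\varepsilon>0$. There are a ratio feedback and a precision $\lambda>0$ such that, for every initial belief $b_0$ and every $\lambda$-reading rule,*
$$\mathbf E\Big[\liminf_{N\to\infty}\frac1N\sum_{t<N}\chi(q_t,a_t)\Big]\ge v(b_0)-\varepsilon.$$
*Consequently, for each initial belief and reading rule, $\nu_\theta\ge v_\theta(b_0)-2\varepsilon$ for all sufficiently small $\theta$.*

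*Proof.* Carry out the construction with $\varepsilon/3$ in place of $\varepsilon$, measured in the rescaled reward units. Two vectors with the same answers are $(1/M)$-alike. A reading has the same support as the belief and changes each $\ln(x_i/x_j)$ by at most $2\lambda$, so it changes each $\varphi_{ij}$ by at most $\lambda/2$.

The true belief is thus $\alpha$-alike to the belief chosen for the observed pattern. Every action used is acceptable, and Proposition 4.1 applies. The last assertion follows from $J\le\liminf\nu_\theta$ and Proposition 2.1. ∎

## 5. Three Counterexamples

### 5.1. Hidden Rewards

**Theorem 5.1 (Linear tests can fail).** *There are a finite plant with two actions, rational probabilities and $\chi\in\{0,1\}$, and an initial belief, with the following properties.*

1. *A policy with two memory states earns the average reward $1/16$.*
2. *For every linear-test feedback, deterministic or randomized, and every $\lambda>0$, there is a $\lambda$-reading rule under which the expected reward at time $t$ tends to zero.*

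**The plant.** A state consists of a phase, a location and two registers. The location is one of $\mathsf H$ (home), $\mathsf X$ (exposed), $\mathsf W$ (waste) and $\mathsf D$ (dead). Each register has a value in $\{0,*,1\}$. The output is the new phase.

The plant runs in rounds:

- From phase *start* it moves to phase $0$ or $1$ with equal probabilities. This is the *type* of the round.
- At each step taken from phase $0$ or $1$, it stays in that phase or moves to *decide*, with equal probabilities. The number $k\ge1$ of these steps is the *length* of the round, and has probability $2^{-k}$.
- From *decide* it returns to *start*. The action, $0$ or $1$, matters only at this step.

Table 2 gives the remaining transitions. All random moves are independent, and unlisted values do not change.

**Table 2. Transitions of the location and the registers**

| Step | Location | Each register |
|---|---|---|
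| From *start* to phase $1$ | $\mathsf H\to\mathsf X$ | $1\to *$ |
| Any step from phase $1$ | $\mathsf X\to\mathsf H$ with probability $7/8$ | $*\to1$ with probability $1/2$ |
| From *start* to phase $0$ | No change | $0\to *$ |
| Any step from phase $0$ | $\mathsf W\to\mathsf X$ with probability $7/8$ | $*\to0$ with probability $1/2$ |
| *Decide*, action $1$ | $\mathsf X\to\mathsf H$ | $*\to1$ |
| *Decide*, action $0$ | $\mathsf X\to\mathsf D$ | $*\to0$ |

The reward is $1$ if the phase is *start*, the location is $\mathsf H$, and the registers differ. Otherwise it is $0$. Initially the phase is *start*, the locations $\mathsf H,\mathsf W,\mathsf D$ have probabilities $1/2,1/4,1/4$, and the registers are fair bits. The three components are independent.

*Proof of Theorem 5.1.* Given the actions and outputs, the location and the registers remain independent, and the registers have a common law. At the start of a round, let $\alpha,\omega,\beta$ be the probabilities of $\mathsf H,\mathsf W,\mathsf D$. Let $y$ be the probability that a register equals $1$. The conditional mean reward of the round is $2\alpha y(1-y)$.

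At the decision, the laws on $(\mathsf H,\mathsf X,\mathsf W,\mathsf D)$ and on $(0,*,1)$ are
$$\begin{aligned}
\text{type }1:&\quad\big(\alpha(1-8^{-k}),\ \alpha8^{-k},\ \omega,\ \beta\big),&&\big(1-y,\ y2^{-k},\ y(1-2^{-k})\big),\\
\text{type }0:&\quad\big(\alpha,\ \omega(1-8^{-k}),\ \omega8^{-k},\ \beta\big),&&\big((1-y)(1-2^{-k}),\ (1-y)2^{-k},\ y\big).
\end{aligned}\tag{11}$$

Choosing the action equal to the type leaves $\alpha$ and $y$ unchanged. This earns $1/4$ per round, and a round lasts four steps on average. Part 1 follows.

The two mismatches have the following effects.

- A *loss* is action $0$ in type $1$. It moves weight $\alpha8^{-k}$ from $\mathsf H$ to $\mathsf D$ and lowers $y$ by $y2^{-k}$.
- A *push* is action $1$ in type $0$. It raises $y$ by $(1-y)2^{-k}$.

Index rounds by $n$. Under any policy, $\alpha_n>0$, $0<y_n<1$, and $\beta_n$ is nondecreasing. Each round of type $0$ multiplies $\omega_n$ by $8^{-k}$, so $\sum_n\omega_n^{1/6}<\infty$ almost surely. In particular, $\alpha_n$ converges.

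**Step 1: long rounds of the two types can be made to look alike.** Divide the states of phase *decide* into nine tiers, numbered $3i+j$. Here $i=0$ for locations $\mathsf H,\mathsf D$, $i=1$ for $\mathsf X$, and $i=2$ for $\mathsf W$. The index $j$ counts the registers equal to $*$.

For $z=(\alpha,\beta,y)$, define a positive vector $u_l(z)$ on tier $l$. Its entry is the product of a location factor and two register factors. The factors are $\alpha,1,1,\beta$ for $\mathsf H,\mathsf X,\mathsf W,\mathsf D$, and $1-y,1,y$ for $0,*,1$.

By (11), in either type the belief on tier $3i+j$ is
$$A_i\,S^j\,u_{3i+j}(z),$$
up to an entrywise relative error $O(2^{-k})$, where
$$\begin{aligned}
\text{type }1:&\quad(A_0,A_1,A_2)=(1,\alpha8^{-k},\omega),&&S=y2^{-k},\\
\text{type }0:&\quad(A_0,A_1,A_2)=(1,\omega,\omega8^{-k}),&&S=(1-y)2^{-k}.
\end{aligned}$$
Suppose that
$$\alpha,\ y,\ 1-y\ge\gamma\qquad\text{and}\qquad\omega\le64^{-k}.\tag{12}$$
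Then $S$, $A_1/S^2$ and $A_2/(A_1S^2)$ are all at most $2^{-k}/\gamma^3$. So the scale of each tier is at most $2^{-k}/\gamma^3$ times that of the preceding tier.

Fix a linear-test feedback and $\lambda>0$. Consider the pairs $(\ell,l)$ in which the test form $\ell$ has a nonzero coefficient on tier $l$. Among diagonal matrices $T$ with diagonal entries in $[e^{-\lambda},e^\lambda]$, let $T(z)$ maximize
$$\min_{(\ell,l)}\big|\ell\big(u_l(z)T\big)\big|.$$
If there are no such pairs, take the identity. The maximum is positive, because only finitely many hyperplanes must be avoided. It is also continuous in $z$.

The reading rule presents $bT(z)$ at decisions, and $b$ at all other times. For each $\gamma>0$ there is then $k_0$ with the following property. If (12) holds and $k\ge k_0$, the sign of each test is decided by the first tier on which it has a nonzero coefficient, and is zero if there is no such tier. These signs depend on $z$ but on neither the type nor $k$. In round $n$, let $\pi_n$ be the probability of action $0$ for this common pattern.

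**Step 2: survival allows only finitely many losses at moderate $y$.** Fix $\gamma\in(0,1/4)$ and work on the event $\{\inf_n\alpha_n\ge\gamma\}$. Let $I$ be the set of rounds with $y_n\in[\gamma,1-\gamma]$. We repeatedly use Lévy's conditional Borel–Cantelli lemma.

For each fixed $k$ there are finitely many losses of length $k$, since each raises $\beta$ by at least $\gamma8^{-k}$. For large $n\in I$, a loss of length $k_0$ has conditional probability $2^{-k_0-1}\pi_n$. Hence, almost surely,
$$\sum_{n\in I}\pi_n<\infty.\tag{13}$$
It follows that $I$ contains only finitely many losses with $k\ge k_0$ and $\omega_n\le64^{-k}$.

The event $\omega_n>64^{-k}$ has conditional probability at most $2\omega_n^{1/6}$, so it too occurs finitely often. Altogether, $I$ contains only finitely many losses.

**Step 3: without losses, pushes destroy the reward.** Eventually $y$ never decreases in a round of $I$, and every other loss lowers it by less than $\gamma$. From then on, each of the conditions $y_n\ge\gamma$ and $y_n>1-2\gamma$ persists once it holds.

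Suppose that $y_n\in[\gamma,1-2\gamma]$ infinitely often. Then it eventually stays in this interval and is nondecreasing. By (13), every late round has conditional probability at least $2^{-k_0-2}$ of a push of length $k_0$. Infinitely many such pushes occur, and each raises $y$ by at least $2\gamma\,2^{-k_0}$. This is impossible.

Let $\gamma$ decrease to zero along a sequence. Almost surely, either $\alpha_n\to0$ or $y_n(1-y_n)\to0$. Bounded convergence proves part 2. ∎

**Remark 5.1.** The example can be realized as a PFSA in the sense of Remark 2.1. At each state $q$, generate two equally likely, observable and controllable events $a\in\{0,1\}$, leading to states $(q,a)$ that carry the characteristic. From $(q,a)$, an unobservable event leads to $(o,q')$ with probability $\Gamma^{ao}(q,q')$. An observable event $o$ then leads to $q'$. Both of these events are uncontrollable.

While events are disabled the belief does not change, and the reading rule repeats its reading. A linear-test supervisor thus either halts without reward or acts as a randomized linear-test feedback. Its expected average reward tends to zero, while the value is positive.

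### 5.2. Absolute Errors

**Proposition 5.1.** *There is a finite plant with observed reward in $\{0,1\}$ and an initial belief of value at least $1/8$ with the following property. For every $\lambda>0$, readings with absolute error at most $\lambda$ in each entry can reduce the average reward of every feedback to zero.*

*Proof.* Remove the registers and the location $\mathsf W$ from the preceding plant, and start at $\mathsf H$. Pay reward $1$ for action $0$ in phase *decide* at $\mathsf H$, and report the reward in the output. Matching the type earns $1/8$ per step.

The supervisor knows the location at the start of each round. When it is $\mathsf H$, the decision belief is concentrated on $\mathsf H$ in type $0$, and gives $\mathsf X$ the weight $8^{-k}$ in type $1$. Present the former belief in place of the latter whenever $8^{-k}\le\lambda$.

Every reading that occurs at these decisions now occurs in some round of type $1$. If the feedback never uses action $0$ on these readings, it earns nothing. Otherwise each round has a fixed positive probability of reaching $\mathsf D$, and the average reward is again zero. ∎

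**Remark 5.2.** In this plant, for any fixed $\theta$, a discount-optimal policy uses action $0$ when the exposed weight is small enough. Its long-run average is therefore zero even with exact readings. The feedback of Theorem 4.1 cannot in general be obtained by solving the problem for one small $\theta$.

### 5.3. Errors That Accumulate

**Proposition 5.2.** *There is a finite plant with observed reward such that, for every $\lambda>0$, no deterministic feedback is $1/5$-optimal from all initial beliefs when the stored belief may be multiplied entrywise by arbitrary factors in $[e^{-\lambda},e^\lambda]$ and renormalized at each step.*

*Proof.* Take two hidden states, the first having probability $y$. The action *wait* pays $1/2$, changes nothing and reveals nothing. The action *commit* leads to an absorbing state with observed reward $1$ from the first state, and to one with observed reward $0$ from the second. The value is $\max\{1/2,y\}$.

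To be $1/5$-optimal from $y=3/4$ in the absence of errors, the feedback must commit there. Now start from $y=1/4$. While the feedback waits, the errors can move the stored probability to $3/4$. The feedback then commits, if it has not already done so, and earns $1/4$ against a value of $1/2$. ∎

## 6. Summary, Conclusions & Future Work

For finite plants with visible reward, an exact filter followed by finitely many ratio and zero tests is near-optimal over the infinite horizon. A single deterministic feedback serves all initial beliefs and tolerates small relative reading errors. This establishes, for a large class of plants, the existence of the kind of supervisor sought in [6].

The assumption on the reward cannot be dropped. When hidden states generate the same outputs but earn different rewards, a finite-precision linear-test feedback may be forced to choose between repeated small losses and a drift that destroys the reward.

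### 6.1. Future Work

The following questions are not settled here.

1. Theorem 5.1 uses reading errors. Do finitely many *exact* linear tests suffice for hidden rewards?
2. The construction uses compactness and is not an algorithm for finding the feedback. For which classes of plants can the number of thresholds and the precision be bounded explicitly?
3. What remains of Theorem 4.1 when unobservable events also conceal the passage of time?
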